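# The replicator iteration with a log-normal starting point finds half-optimal cliques in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the replicator iteration for the regularized Motzkin–Straus program of a random graph $G(n,p)$ with fixed $p$. The starting point is the barycenter of the simplex, perturbed by independent factors $\exp(\sigma\gamma_i)$ with standard normal $\gamma_i$. Here $\sigma\le 1$ may tend to zero, provided that $\sigma\sqrt{\log n}/\log\log n\to\infty$. We prove that with high probability the iteration converges to a clique which, up to $O((\log\log n/\sigma)^2)$ vertices, consists of the first choices of the greedy algorithm. Its size is $\log_{1/p}n+O((\log\log n/\sigma)^2)$, asymptotically half of the clique number. For such starting points, neither the fixed parameters of the method nor polylogarithmically many restarts change this ratio.

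**Keywords** Optimization over the simplex · Replicator transformation · Maximum clique problem · Random graphs · Greedy algorithm · Average-case analysis

**Mathematics Subject Classification** 90C26 · 05C69 · 05C80 · 91A22

## 1 Introduction

This paper is concerned with the quality of the local maximizer that the replicator iteration computes. We study the question for the maximum clique problem, written as a quadratic program $P$ over the unit simplex (cf. (1)). The formulation goes back to Motzkin and Straus [15]. Pelillo [17] proposed to solve it by the replicator iteration, and Bomze [5] added a regularization under which the local maximizers correspond exactly to the maximal cliques. For variants and related dynamics see [3, 6, 14, 18].

The iterates are known to converge [12, 13], and Ahmed and Still [1] examine the speed of convergence, also for polynomials of higher degree. These results do not tell which clique is reached. The evidence on this point is experimental. In [1, Table 4], a replicator method with line maximization is run 1000 times on random graphs of density $0.9$. For $n=500,1000,2000$ vertices the most frequent clique sizes are $45,51,57$, while the best known sizes are $57,68,80$. Thus each doubling of $n$ adds about $\log_{1/0.9}2\approx 6.6$ vertices to the computed clique, and nearly twice as many to the best known one.

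These are the growth rates of the greedy clique and of the maximum clique. The random graph $G(n,p)$ has clique number $(2+o(1))\log_{1/p}n$, and the greedy algorithm reaches half of it [4, 9]. Karp [11] asked whether a polynomial algorithm can do substantially better. Negative results are known for the Metropolis process [7, 10] and, for independent sets in sparse graphs, for local algorithms [19]. A discrete descent method on vertex subsets is analyzed for planted cliques in [8]. None of these results applies to the replicator iteration, which updates all vertices simultaneously and uses every edge in every step. To our knowledge, the size of its clique in $G(n,p)$ has not been determined before for any starting distribution.

We determine this size for log-normal perturbations of the barycenter, whose strength $\sigma\le1$ may tend to zero subject to (4) below. We also identify the vertices. With high probability, all but a vanishing fraction of them are those that the greedy algorithm selects when it scans the vertices in the order of their starting weights. The reason is an instability. A vertex of large weight suppresses its non-neighbors, which raises its own payoff, and so the vertices acquire their mass one at a time. The exact barycenter, uniformly distributed starting points and the line maximization of [1] are not covered.

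Section 2 introduces the iteration and two of its deterministic properties. Section 3 states the main result, and Section 4 contains the proof. Section 5 lists open questions.

## 2 Preliminaries

Let $G$ be a graph on $N=\{1,\dots,n\}$, and let $\Delta_n=\{x\in\mathbb R^n\mid x\ge0,\ \sum_i x_i=1\}$. For $S\subset N$ we write $1_S$ for the indicator vector, $x^S=1_S/|S|$ and $x(S)=\sum_{i\in S}x_i$. The unit vectors are $e_i$. Products of vectors are taken componentwise.

Fix $c\in(0,1)$. Put $B_{ii}=c$, and for $i\ne j$ put $B_{ij}=0$ if $i,j$ are adjacent and $B_{ij}=1$ otherwise. The regularized clique problem is

$$P:\quad \max\ -\tfrac12x^TBx\quad\text{s.t.}\quad x\in\Delta_n. \tag{1}$$

This is problem (15) of [1] with $d=2$ and $\tau=c/2$. After adding a constant $\alpha\ge1/2$, the objective becomes $\alpha\,x^TAx$. Here $A=E-\eta B$, $E$ is the all-ones matrix, and $\eta=1/(2\alpha)\in(0,1]$. The replicator iteration is

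$$x^{(k+1)}=y(x^{(k)}),\qquad y_i(x)=x_i\,\frac{1-\eta(Bx)_i}{1-\eta\,x^TBx}. \tag{2}$$

The choice $c=1/2$, $\eta=1$ gives the method of [5]. Since $(Bx)_i\le 1-(1-c)x_i$, positive coordinates stay positive.

The first lemma is essentially known (cf. [5]). We include the standard argument.

**Lemma 1** *For almost every $x^{(0)}\in\Delta_n$ the iterates (2) converge to $x^C$, where $C$ is a maximal clique of $G$.*

*Proof* For a symmetric nonnegative matrix $A$ with positive diagonal, every sequence (2) converges to a fixed point $\bar x$ [12, 13]. If $x^{(0)}>0$, then $(B\bar x)_i\ge\bar x^TB\bar x$ for all $i$, since otherwise $x_i^{(k)}$ would grow geometrically. If the support $C$ of $\bar x$ is a clique, it follows that $\bar x=x^C$ and that $C$ is maximal.

Otherwise the support contains non-adjacent vertices $i,j$. On the tangent space of the face of $\bar x$, the derivative of $y$ is the identity plus $\operatorname{diag}(\bar x)A/\bar x^TA\bar x$. This map is self-adjoint for the form $\sum_u z_u^2/\bar x_u$. It has an eigenvalue greater than one, because $(e_i-e_j)^TA(e_i-e_j)=2\eta(1-c)>0$.

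In a small ball around $\bar x$, the map $y$ therefore preserves and expands a cone around the unstable subspace. The points whose orbit stays in this ball meet each translate of that subspace at most once, so they form a null set. Countably many such balls cover all these fixed points.

It remains to see that preimages of null sets are null. For $x=\exp(u)$, the vector $2y(x)$ is the gradient of $\log\sum_{i,j}A_{ij}\exp(u_i+u_j)$. As $A_{ii}>0$, the Hessian of this function vanishes only in the direction $1_N$. Hence $y$ is a local diffeomorphism of the relative interior of $\Delta_n$. $\square$

We call a vertex $v$ *locked* at $x>0$ if its non-neighbors have total weight less than $(1-c)x_v$.

**Lemma 2** *Let $v$ be locked at some iterate. From then on, $x_u/x_v$ decreases for every non-neighbor $u$ of $v$. Moreover, $v$ belongs to the support of the limit.*

*Proof* If $v$ is locked, then $(Bx)_v<x_v\le(Bx)_u$. So $x_u/x_v$ decreases and $v$ stays locked. If $x_v$ tended to zero, so would $(Bx)_v$. Since $x^TBx\ge c/n$, the coordinate $x_v$ would then eventually increase, a contradiction. $\square$

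## 3 The clique computed in a random graph

From now on $G=G(n,p)$, so that the edges are present independently with probability $p$. We put $q=1-p$. Let $\gamma_1,\dots,\gamma_n$ be standard normal variables, independent of each other and of $G$. The starting point is

$$x^{(0)}=w/w(N),\qquad w_i=\exp(\sigma\gamma_i), \tag{3}$$

where $\sigma=\sigma_n$ satisfies

$$0<\sigma\le1,\qquad \frac{\sigma\sqrt{\log n}}{\log\log n}\to\infty. \tag{4}$$

With high probability, $x^{(0)}$ has $\ell_1$-distance $O(\sigma)$ from the barycenter, and all its coordinates are $n^{-1+o(1)}$.

The *greedy sequence* is defined as follows. Put $U_0=N$. Let $v_{l+1}$ be the vertex of largest weight $w_i$ in $U_l$, and let $U_{l+1}$ be the set of its neighbors in $U_l$. We write $S_l=\{v_1,\dots,v_l\}$.

**Theorem 1** *Fix $p,c\in(0,1)$, $\eta\in(0,1]$ and $s\ge1$, and let $\sigma$ satisfy (4). There are a constant $M=M(p,s)$ and integers*

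$$\ell=\ell_n\ge\log_{1/p}n-M(\log\log n/\sigma)^2$$

*such that, for all large $n$, the following holds with probability at least $1-(\log n)^{-s}$. The iteration (2) started at (3) converges to $x^C$ for a maximal clique $C$, and*

(a) *$C$ contains the first $\ell$ vertices of the greedy sequence;*

(b) *$\ell\le|C|\le\log_{1/p}n+M(\log\log n/\sigma)^2$.*

A union bound and the value of the clique number $\omega(G)$ [4, 9] give the following consequence.

**Corollary 1** *Under the assumptions of Theorem 1, run the iteration on the same graph from at most $(\log n)^s$ starting points of the form (3). With probability tending to one, every run ends in a clique of size $(\frac12+o(1))\,\omega(G)$.*

**Remark 1** It is noted in [1, Sect. 4.4] that the limit may depend strongly on the shift $\alpha$. The event on which we prove that $S_\ell$ lies in the support of the limit does not involve $\eta$. So in our setting these $\ell$ vertices are the same for all $\alpha\ge1/2$.

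## 4 Proof of the main result

We divide the iteration into stages. In stage $l$, the vertex $v_{l+1}$ grows until it is locked, and its non-neighbors become negligible. The main task is to show that no other vertex overtakes it, with errors that remain small through all stages.

Throughout, $n$ is large, and constants in $O(\cdot)$ depend only on $p,c,s$. We put

$$L=(\log n)^{2s+1},\quad K=L^3,\quad \varepsilon=L^{-20},\quad \Gamma=L^{C_0},\quad Q=L^{100}\Gamma. \tag{5}$$

The constant $C_0>0$ depends only on $p$ and is fixed in Step 4 of Lemma 6. Let $n_l=np^l$, and let $\ell$ be the largest integer with

$$\log n_\ell\ge(100\log Q/\sigma)^2 .$$

Then $\ell=O(L)$ and $\log n_\ell=O((\log\log n/\sigma)^2)$. Moreover, $n_\ell$ exceeds every fixed power of $L$.

### 4.1 Properties of the starting point

Define

$$W_l=\max_{i\in U_l}w_i,\quad Z_l=w(U_l),\quad \theta_l=W_l/Z_l,\quad T_l=\{i\in U_l\mid w_i\ge W_l/Q\},$$

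and let $T=T_0\cup\dots\cup T_{\ell-1}$. Note that $\theta_l\ge1/n$.

**Lemma 3** *With probability $1-O(L^{-1/2})$, the set $U_\ell$ is nonempty and contains no clique larger than $4\log_{1/p}n_\ell$, and the following holds for all $l<\ell$.*

(W1) *$w_i\le\exp(-L^{-4})W_l$ for all $i\in U_l\setminus\{v_{l+1}\}$.*

(W2) *$|Z_{l+1}/Z_l-p|\le1/Q$.*

(W3) *$\theta_l\le Q^{-4}$, and $\theta_j\le L^4\theta_l$ for $j\le l$.*

(W4) *$w(T\cap U_l)\le\sqrt{\theta_l}\,Z_l/Q$.*

*Proof* Let $\Psi$ be the upper tail function of the standard normal law. Put $u_i=\Psi(\gamma_i)$, $u^{(l)}=u_{v_{l+1}}$ and $u^{(-1)}=0$. Reveal $v_1,\dots,v_l$, their weights and the edges meeting them. Then the $u_i$, $i\in U_l$, are independent and uniform on $(u^{(l-1)},1)$, and the edges inside $U_l$ retain their original law. For $l=\ell$, a first moment bound gives the statement on cliques, once (i) below is known.

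For $l=0,\dots,\ell$ in turn, each of the following fails with probability $O(L^{-3/2})$, given the preceding ones.

(i) $|U_l|=(1+O(n_l^{-1/3}))n_l$.

(ii) $L^{-3/2}\le n_l(u^{(l)}-u^{(l-1)})\le L^{1/2}$, and every other $u_i$ with $i\in U_l$ is at least $u^{(l)}+L^{-3/2}/n_l$.

(iii) $Z_l=(1+O(n_l^{-1/3}))\,n_l\exp(\sigma^2/2)$.

(iv) At most $n_l^{0.05}$ vertices of $U_l$ have $\gamma_i\ge0.98\sqrt{2\log n_l}$.

Indeed, (i) follows from Chebyshev's inequality, the relative errors forming a geometric series. Statement (ii) concerns spacings of uniform variables and implies $L^{-3/2}\le n_lu^{(l)}\le L$. For (iii) we use Chebyshev's inequality again. By Cauchy–Schwarz, the conditioning changes the mean of $w_i$ by $O(\sqrt{u^{(l-1)}})$. Statement (iv) follows from Markov's inequality and $\Psi(t)\le\exp(-t^2/2)$.

Assume (i)–(iv) for all $l\le\ell$. Then (W2) holds, and $\gamma_{v_{l+1}}=(1+o(1))\sqrt{2\log n_l}$. The function $-(\log\Psi)'(t)$ is increasing and lies in $[t,t+1]$ for $t\ge0$. By (ii), the two largest $\gamma_i$ in $U_l$ therefore differ by at least $L^{-3}/6$. As $\sigma\ge L^{-1/2}$, this gives (W1).

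For $j\le l$ the same bounds and $\sigma\le1$ yield

$$W_j/W_l\le u^{(l)}/u^{(j)}\le L^{5/2}n_j/n_l .$$

Also $W_l=n_l^{o(1)}$, so that $\theta_l\le n_l^{-0.9}$. Together with (iii) this gives (W3).

Finally, $(\log Q)/\sigma\le0.01\sqrt{\log n_l}$, and so (iv) implies $|T_l|\le n_l^{0.05}$. Since $T\cap U_l\subset\bigcup_{j\ge l}T_j$, we get $w(T\cap U_l)/Z_l=O(n_l^{0.05}\theta_l)$. This proves (W4). $\square$

### 4.2 Norms adapted to a random matrix

The iterates depend on the graph, so concentration inequalities cannot be applied to them directly. We construct instead norms that dominate the maximum norm and in which the operations occurring in (2) are bounded. The proof uses moments of tree polynomials, as in the analysis of message passing algorithms [2]. The decreasing scales $\rho_j$ will correspond to the stages.

**Lemma 4** *Let $I\subset N$, and let $J$ be a symmetric random $I\times I$ matrix with entries in $[-1,1]$. Suppose that its diagonal is deterministic and that its entries above the diagonal are independent with mean zero. Let the following deterministic objects be given:*

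- *vectors $a_0,\dots,a_l\in\mathbb R^I$, $l\le n$, with $\|a_j\|_1\le\rho_j$ and $\|a_j\|_\infty\le1/\rho_j$, where $\rho_0\ge\dots\ge\rho_l>0$;*
- *a chain $\mathcal U$ of subsets of $I$ with $I\in\mathcal U$;*
- *a set $\mathcal F$ of at most $n$ vectors in $[-1,1]^I$.*

*Then with probability at least $1-n^{-4}$ there are norms $|\cdot|_0\ge\dots\ge|\cdot|_l$ on $\mathbb R^I$ such that, for all $j$, all $f,f'\in\mathbb R^I$, $U\in\mathcal U$ and $z\in\mathcal F$,*

$$\|f\|_\infty\le|f|_j\le K\|f\|_1,\qquad |ff'|_j\le|f|_j|f'|_j,$$

$$|1_U|_j\le1,\qquad |z|_j\le K,\qquad |J(a_jf)|_j\le K|f|_j .$$

*Proof* We consider finite rooted trees with the following labels. Each node carries a set from $\mathcal U$ and a list of *factors*, taken from $\mathcal F$ and the unit vectors. Each node $t$ other than the root has a level $j(t)\in\{0,\dots,l\}$, and levels do not increase along paths leaving the root. The *size* $r$ of a tree is the number of edges plus the number of factors.

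The *value* of a tree is defined recursively. It is the product of the indicator and the factors at the root and of the vectors $J(a_{j(t)}f_t)$. Here $t$ runs through the children of the root, and $f_t$ is the value of the subtree at $t$. A product of values is again a value, obtained by identifying the roots.

We claim that, with the stated probability, every tree has a value of maximum norm at most $K^r$. This implies the lemma. Indeed, let $\mathcal M_j$ consist of the vectors $K^{-r}\cdot(\text{value})$ of all trees with levels at most $j$. Define $|f|_j$ as the infimum of $\sum|c_m|$ over the finite representations $f=\sum c_mf_m$ with $f_m\in\mathcal M_j$. The set $\mathcal M_j$ contains $1_U$, $z/K$ and $e_i/K$, and it is closed under products and under $f\mapsto J(a_jf)/K$. All assertions follow.

*A moment bound.* Consider a tree with $R$ edges. We show that each coordinate $i$ of its value has expectation at most $(R+1)^R$ in absolute value. This coordinate is a sum over the maps from the nodes to $I$ that send the root to $i$. Group the maps by the partition of the nodes into fibres, which we call classes. There are at most $(R+1)^R$ partitions. A partition contributes zero if two distinct classes are joined by exactly one edge.

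Consider any other partition. Order the nodes with the root first, then by decreasing level, and within a level by increasing depth. Every node comes after its parent. Call the first node of each class its head. The contribution of the partition is at most

$$\prod_{t\text{ head},\ t\ne\text{root}}\rho_{j(t)}\ \prod_{t'\text{ not a head}}\rho_{j(t')}^{-1}.$$

Let $t$ be a head other than the root. Its parent lies in another class, whose head precedes $t$. The two classes are joined by a second edge. Let $t'$ be the child end of that edge. Either $t'$ or its parent lies in the class of $t$. In both cases $t'$ comes after $t$, and hence after both heads. So $t'$ is not a head, and $\rho_{j(t')}\ge\rho_{j(t)}$. The node $t'$ determines the two classes, and thus determines $t$ as the later of their heads. The product is therefore at most one. For any remaining factors we use that $t'$ may be omitted after rescaling: we may assume $\rho_j\ge1$, since replacing $\rho_j$ by $\max(\rho_j,1)$ preserves the hypotheses (if $\rho_j<1$, then $\|a_j\|_\infty\le\|a_j\|_1<1$).

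*Trees of size $1\le r\le5L$.* Apply the moment bound to the $2m$-th power of the value, where $m=\lceil L\rceil$. By Markov's inequality, a given coordinate exceeds $(K/2)^r$ in absolute value with probability at most

$$\bigl(2(2mr+1)/K\bigr)^{2mr}\le(22/L)^{2mr}\le n^{-10r}.$$

There are at most $n^{4r}$ trees of size $r$. So with probability at least $1-n^{-4}$, all trees of size $r\le5L$ have values bounded by $(K/2)^r$.

*Trees of size $r>5L$.* We use induction on $r$. Take a deepest node whose subtree has size at least $2L$. Each factor at this node, and each branch leaving it, has size less than $2L+1$. Hence some of them have total size $r'\in[2L,5L]$, and their product $f$ satisfies $\|f\|_\infty\le(K/2)^{r'}$. Substitute $f=\sum_if_ie_i$. This expresses the value through at most $n$ trees of size $r-r'+1$, and bounds it by

$$n(K/2)^{r'}K^{r-r'+1}\le K^r. \qquad\square$$

### 4.3 The stages of the iteration

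We assume from now on that (W1)–(W4) hold. Let $J=B-qE$. Its entries off the diagonal take the values $p$ and $-q$ and have mean zero.

Put $k_0=0$. For $l<\ell$, *stage $l$* consists of the times $k_l\le k<k_{l+1}$, with $k_{l+1}$ defined below. Its *leader* is $v=v_{l+1}$. We use the sets

$$V_l=U_l\setminus\{v\},\qquad R_l=V_l\setminus U_{l+1},\qquad D_l=R_0\cup\dots\cup R_{l-1}.$$

Thus $R_l$ consists of the non-neighbors of $v$ in $U_l$, and $N$ is the disjoint union of $S_l$, $U_l$ and $D_l$.

For a time $k$ in stage $l$ and $x=x^{(k)}$, define

$$\mu_k=x(V_l),\qquad h_k=\frac{\eta}{1-\eta q\mu_k},\qquad \xi(k)=h_kx,\qquad m_k=h_k\mu_k,\qquad X_i(k)=\sum_{t<k}\xi_i(t).$$

We have $\eta\le h_k\le1/p$ and $0\le\xi_v(k)\le1$. The stage ends at the first time $k_{l+1}$ with

$$X_v(k_{l+1})-X_v(k_l)\ge10L .$$

Next we remove a common factor from all coordinates. Let $\lambda_0=1/Z_0$ and $\lambda_{k+1}=\lambda_k(1-\eta q\mu_k)/(1-\eta x^TBx)$. Write $x_i^{(k)}=\lambda_kw_ig_i(k)$. Then $g_i(0)=1$ and

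$$g_i(k+1)=g_i(k)\,\frac{1-\eta(Bx)_i}{1-\eta q\mu_k}. \tag{6}$$

A vertex $i\in U_l$ is adjacent to all of $S_l$. For such $i$, (6) becomes

$$g_i(k+1)=g_i(k)\bigl(1-B_{iv}\xi_v(k)-\varphi_i(k)\bigr), \tag{7}$$

where

$$\varphi_i(k)=\sum_{u\in V_l}J_{iu}\xi_u(k)+\sum_{u\in D_l}B_{iu}\xi_u(k).$$

We measure the length of step $k$ by $\nu_k=h_k\lambda_kZ_l$ and by $\kappa_k=\nu_k\sqrt{\theta_l}$. With this notation, $\xi_i(k)=\nu_kg_i(k)w_i/Z_l$.

**Definition 1** A time $k$ in stage $l$ is *regular* if

(R1) $\sum_{k_l\le t<k}\kappa_t\le L$;

(R2) $g_i(k)\le\Gamma$ for all $i\in V_l$;

(R3) $x^{(k)}(D_l)\le n^{-5}\lambda_kZ_l$;

(R4) $p\nu_k/2\le m_k\le2\nu_k$.

Suppose that $k$ lies in stage $l$ and that all times $t\le k$ are regular. Then

$$\nu_t\le2/p^2,\qquad \sum_{t\le k}\kappa_t=O(L^2). \tag{8}$$

For $i\in V_j$ and $t\le k$ in stage $j$ we have $\xi_i(t)\le\kappa_t\Gamma\sqrt{\theta_j}\,w_i/W_j$. With (W3) this gives

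$$X_i(k+1)=O\bigl(\Gamma L^4\sqrt{\theta_l}\,w_i/W_l\bigr)\quad(i\in V_l),\qquad X_v(k_l)=O\bigl(\Gamma L^4\sqrt{\theta_l}\bigr). \tag{9}$$

Both bounds are $o(\varepsilon)$.

### 4.4 The feedback of a vertex on itself

We show that $-\varphi_i$ is essentially proportional to the accumulated weight $X_i$. In statistical physics this is known as the Onsager reaction term [16, 20]. As in the cavity method, we compare the iteration with one from which the influence of $i$ has been removed.

First we choose the norms. Fix $l<\ell$ and $i\in U_l$. Put $T'=T_0\cup\dots\cup T_l$ and $I=N\setminus(T'\cup\{i\})$. For $j\le l$ let

$$\rho_j=\Bigl(Q\big/\max_{j'\le j}\theta_{j'}\Bigr)^{1/2},\qquad a_j=\rho_j\,w\,1_{I\cap U_j}/Z_j .$$

These objects are determined by $w$ and the edges meeting $S_l$. They satisfy the hypotheses of Lemma 4, because $w_u<W_j/Q$ on $I\cap U_j$. As the chain we take the index set together with the sets $I\cap U_j$, $j\le l$, and we include $I\cap U_{l+1}$ if $i\ne v_{l+1}$.

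We apply Lemma 4 twice.

- For the *first norms*, we condition on $w$ and on the edges meeting $T'\setminus\{i\}$. The index set is $I\cup\{i\}$, and $\mathcal F$ consists of the columns of $J$ indexed by $T'\setminus\{i\}$.
- For the *second norms*, we also condition on the edges meeting $i$. The index set is $I$, and $\mathcal F$ contains in addition the column $z=(J_{ui})_{u\in I}$.

In each case the entries of $J$ inside the index set have not been revealed. So, outside an event of probability $O(n^{-2})$, both families of norms exist for all $l$ and $i$. We assume this from now on. All further arguments are deterministic.

**Lemma 5** *Let $k$ lie in stage $l$, and let all times $t\le k$ be regular. If $i\in U_l$ and $X_i(k)\le\varepsilon$, then*

$$\varphi_i(k)=-\bigl(1+O(L^{-14})\bigr)\,pq\,m_kX_i(k)+O(L^{-45}\kappa_k). \tag{10}$$

*Proof* Consider a time $t\le k$ in stage $j$, with leader $v$. We write $|\cdot|$ for the norm of level $j$. Passing to the next stage does not increase norms. Put

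$$\chi_t=1_{I\cap U_j},\qquad F(t)=\chi_t\,g(t),\qquad \beta_t=\nu_t/\rho_j,\qquad \omega_t=L^{-45}\kappa_t .$$

Then $\chi_t\xi(t)=\beta_ta_jF(t)$. By (W3) and (8), we have $K\beta_t\le\omega_t$ and $\sum_t\omega_t=O(L^{-43})$.

For $t<k$, equation (7) reads

$$F(t+1)=\chi_{t+1}F(t)\bigl(\Pi_t-\beta_tJ(a_jF(t))-b_t-\xi_i(t)z\bigr). \tag{11}$$

Here $\Pi_t=1-\xi_v+\xi_v1_{I\cap U_{j+1}}$ if $v\ne i$, and $\Pi_t=1-q\xi_v$ if $v=i$. In both cases $|\Pi_t|\le1$ and $|\Pi_t-1|\le2\xi_v$. The vector $b_t$ collects the contributions of $(T'\setminus\{i\})\cap V_j$ and of $D_j$. By (W4), (R2) and (R3), in both families of norms,

$$|b_t|\le K\Gamma\kappa_t/Q+Kn^{-4}\nu_t\le\omega_t .$$

Define $\tilde F$ by $\tilde F(0)=F(0)$ and by (11) without the term $\xi_i(t)z$, keeping the same $\Pi_t$, $\beta_t$, $b_t$. In both families,

$$|\tilde F(t+1)|\le|\tilde F(t)|\bigl(1+\omega_t|\tilde F(t)|+\omega_t\bigr),$$

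and therefore $|\tilde F(t)|\le2$. Using the first norms and reading off coordinate $i$, we obtain

$$|\beta_k\,z^T(a_l\tilde F(k))|\le2\omega_k. \tag{12}$$

From here on we use the second norms, and we write $X=X_i(k)$. Since $KX\le L^{-17}$, the same recursion gives $|F(t)|\le2$. Put $f_t=\beta_tJ(a_j\tilde F(t))+b_t$, so that $|f_t|\le3\omega_t$. The difference $H=F-\tilde F$ satisfies

$$H(t+1)=\chi_{t+1}\bigl[H(\Pi_t-f_t)-F\beta_tJ(a_jH)-\xi_izF\bigr],$$

with the right side evaluated at time $t$. Hence $|H(t+1)|\le(1+5\omega_t)|H(t)|+2K\xi_i(t)$, which gives $|H(t)|\le3KX$.

Now subtract the leading term and put $H'(t)=H(t)+X_i(t)z\tilde F(t)$. Then

$$H'(t+1)=\chi_{t+1}\bigl[H'(\Pi_t-f_t)-F\beta_tJ(a_jH)+\xi_iz\bigl(\tilde F(\Pi_t-1-f_t)-H\bigr)\bigr].$$

Summing these increments yields

$$|H'(k)|=O\Bigl(KXL^{-43}+K^2X^2+K\sum_{t<k}\xi_i(t)\xi_v(t)\Bigr).$$

In the last sum, the times with $v=i$ contribute at most $X^2$. At the other times $\xi_i(t)=O(\Gamma L^4\theta_l)$, and $\sum_t\xi_v(t)=O(L^2)$ by the definition of the stages. Thus

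$$\|H'(k)\|_\infty=O(L^{-14}X+\Gamma L^9\theta_l).$$

By (W3), (W4), (R2) and (R3), the vertices outside $I$ contribute $O(\omega_k)$ to both $\varphi_i(k)$ and $m_k$. In particular,

$$\varphi_i(k)=\beta_kz^T(a_lF(k))+O(\omega_k).$$

We insert $F=\tilde F-Xz\tilde F+H'$ and use the identity $z_u^2=pq+(p-q)z_u$. By (12) and $\beta_k\|a_l\|_1\le\nu_k$,

$$\varphi_i(k)=-pqX\beta_k\sum_u(a_l\tilde F(k))_u+O(L^{-14}\nu_kX+\omega_k).$$

Finally, the bound on $H$ gives $\beta_k\sum_u(a_l\tilde F(k))_u=m_k+O(\omega_k+KX\nu_k)$. Together with (R4) this proves (10). $\square$

### 4.5 Analysis of a stage

**Lemma 6** *Every stage $l<\ell$ ends, and all its times are regular. At time $k_{l+1}$ the vertex $v_{l+1}$ is locked, and $x(R_l)\le n^{-8}x_{v_{l+1}}$.*

*Proof* Time $0$ is regular. Let $k$ lie in stage $l$, with leader $v$. Assume that all times $t\le k$ are regular and that the lemma holds for the earlier stages. We examine time $k+1$. Put

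$$Y_i(t)=pq\sum_{t'<t}m_{t'}X_i(t'),\qquad X^*(t)=X_v(t)-X_v(k_l),\qquad r(t)=\theta_lg_v(t).$$

During stage $l$ we have $\xi_v(t)=\nu_tr(t)$. Let $k^*$ be the first time with $X_v(k^*)>\varepsilon$, or $k^*=k+1$ if there is no such time up to $k$. By (9), $k^*>k_l$. Lemma 5 applies to every $i\in V_l$ at all times $t\le k$, and to $v$ at all times $t<k^*$. In these cases $\varphi_i(t)=O(\varepsilon\nu_t)$.

*Step 1: The vertices other than the leader.* For $i\in V_l$, Lemma 5 gives $\sum_{t'<t}|\varphi_i(t')|\le2Y_i(t)+O(L^{-43})$. By (7),

$$g_i(t)\le\exp\bigl(-B_{iv}X^*(t)+2Y_i(t)+O(L^{-43})\bigr),\qquad k_l\le t\le k+1. \tag{13}$$

If $i\notin T_l$, then (9) gives $X_i(t)=O(L^{-96}\sqrt{\theta_j})$ in each stage $j\le l$. Hence $Y_i(k+1)=O(L^{-94})$ for $i\in V_l\setminus T_l$, and

$$g_i(t)=1+O(L^{-43})\qquad\text{for } i\in U_{l+1}\setminus T_l,\ t\le k+1. \tag{14}$$

We have $J_{vu}=-q$ on $U_{l+1}$ and $J_{vu}=p$ on $R_l$. So (13), (14), (W2), (W4), (R2) and (R3) imply

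$$-\varphi_v(t)\ge\nu_t\bigl(pq(1-e^{-X^*(t)})-O(L^{-43})\bigr),\qquad k_l\le t\le k .$$

In particular,

$$-\varphi_v(t)\ge pq\,\varepsilon\nu_t/2\qquad\text{for } k^*\le t\le k. \tag{15}$$

*Step 2: The times up to $k^*$.* By (R2) and (7), we have $g_v(k_l)\le2\Gamma$, and $g_i(t)\le2\Gamma$ for $i\in V_l$ and $t\le k+1$. For $k_l\le t<k^*$,

$$r(t+1)\le r(t)(1+\nu_t)=r(t)+\xi_v(t).$$

It follows that $r(t)\le2\varepsilon$ at these times, and that $r(k^*)$ and $X_v(k^*)$ are $O(\varepsilon)$. Hence $g_i(t)\le n$ for all $i\in U_l$ and $t\le k^*$.

Taking logarithms in (7) and using (10), we find $\log g_i(t)=(1+O(L^{-14}))Y_i(t)+O(\varepsilon)$. Therefore

$$Y_i(t)\le2L,\qquad \log g_i(t)=Y_i(t)+O(L^{-13})\qquad(i\in U_l,\ t\le k^*). \tag{16}$$

In particular $r(t)\ge\theta_l/2$ up to time $k^*$. Let $\nu^*=\sum_{k_l\le t<k^*}\nu_t$. By (R4) and (8),

$$2L\ge Y_v(k^*)\ge\tfrac18p^2q\,\theta_l\bigl((\nu^*)^2-O(\nu^*)\bigr).$$

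So $\nu^*=O(\sqrt{L/\theta_l})$.

*Step 3: The times after $k^*$.* For $k^*\le t\le k$ we have

$$r(t+1)/r(t)=1-c\nu_tr(t)-\varphi_v(t).$$

By (15) and $\xi_v\le1$, this quotient is at least $1-c$. It is at least $1+pq\varepsilon\nu_t/4$ whenever $r(t)\le pq\varepsilon/4$. Thus $r(t)\ge\theta_l/2$ up to time $k+1$.

Moreover, after steps of total length $\sum\nu_t=O(L/\varepsilon)$, the inequality $r\ge(1-c)pq\varepsilon/4$ holds and persists. On the other hand, $\sum_{k^*\le t\le k}\nu_tr(t)\le10L+1$. Consequently

$$\sum_{k^*\le t\le k}\nu_t=O(L/\varepsilon).$$

With Step 2 this gives $\sum_{k_l\le t\le k}\kappa_t=O(\sqrt L)$, so (R1) holds at time $k+1$. By (9) we also obtain

$$Y_i(k+1)\le Y_i(k^*)+1\qquad(i\in V_l). \tag{17}$$

*Step 4: No vertex catches up with the leader.* Fix $i\in V_l$. We consider all times $t\le k^*$, including those of the earlier stages. Put

$$\delta(t)=L^{-4}+Y_v(t)-Y_i(t).$$

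As long as $\delta(t)\ge L^{-4}$, (W1) and (16) give

$$\xi_v(t)\ge\bigl(1+\delta(t)/2\bigr)\xi_i(t)\qquad(t<k^*). \tag{18}$$

By induction, $X_v\ge X_i$, the function $\delta$ is nondecreasing, and (18) holds throughout. We show that $\delta$ doubles whenever $Y_i$ increases by a suitable constant. The constants $C_1,C_2,C_3$ below depend only on $p$.

Let $\zeta(t)=\xi_i(t)/m_t$. The numbers $Z_j$ decrease, so (R4) and (16) imply

$$\zeta(t)\le(5/p)\,\zeta(t')\exp\bigl(Y_i(t)-Y_i(t')\bigr)\qquad(t\le t'<k^*). \tag{19}$$

We also have the identity

$$X_i(t+1)^2-X_i(t)^2=\frac{2\zeta(t)}{pq}\bigl(Y_i(t+1)-Y_i(t)\bigr)+\xi_i(t)^2. \tag{20}$$

Fix $t_0<k^*$ and sum (20) over $t<t_0$. We use (19) and

$$\sum_{t<t_0}e^{Y_i(t)}\bigl(Y_i(t+1)-Y_i(t)\bigr)\le e^{Y_i(t_0)},\qquad \sum_{t<t_0}\xi_i(t)^2\le X_i(t_0)\max_{t<t_0}\zeta(t)/p .$$

This gives $X_i(t_0)^2\le C_1\zeta(t_0)$. For $t\ge t_0$, on the other hand, (19) and (20) give

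$$X_i(t)^2-X_i(t_0)^2\ge\tfrac25\zeta(t_0)\bigl(Y_i(t)-Y_i(t_0)\bigr).$$

Hence $X_i(t)\ge2X_i(t_0)$ as soon as $Y_i(t)\ge Y_i(t_0)+C_2$. From then on, (18) yields $X_v(t)-X_i(t)\ge\delta(t_0)X_i(t)/4$, that is,

$$\delta(t+1)-\delta(t)\ge\tfrac14\delta(t_0)\bigl(Y_i(t+1)-Y_i(t)\bigr).$$

The increments of $Y_i$ are at most one. So $\delta$ doubles while $Y_i$ increases by at most $C_2+6$. Since $L^{-4}\le\delta\le3L$, there are only $O(\log L)$ doublings. With (17) we obtain $Y_i(k+1)\le C_3\log L$.

We now fix $C_0=2C_3+1$ in (5). Then (13) gives

$$g_i(k+1)\le\Gamma\exp\bigl(-B_{iv}X^*(k+1)\bigr)\qquad(i\in V_l). \tag{21}$$

As $V_{l+1}\subset V_l$, this proves (R2) at time $k+1$, whether or not a new stage begins.

*Step 5: The remaining conditions.* If $k+1$ lies in stage $j\in\{l,l+1\}$, then

$$m_{k+1}/\nu_{k+1}=\sum_{i\in V_j}w_ig_i(k+1)/Z_j .$$

By (13), (14), (21) and (W2)–(W4), this number lies between $p-o(1)$ and $1+o(1)$. So (R4) holds.

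Next let $u$ be any vertex. By (6), the quantity $x_u/\lambda=w_ug_u$ grows by a factor of at most $1/p$ per step. It does not grow if $cx_u\ge q\mu_t$. By (R4) we have $\mu_t\le2\lambda_tZ_0$. Hence $x_u\le2\lambda Z_0/(cp)$ up to time $k+1$.

By Lemma 2, the inequalities $x(R_j)\le n^{-8}x_{v_{j+1}}$, $j<l$, persist. Condition (W2) gives $Z_0\le2nZ_{l+1}$. Thus at time $k+1$,

$$x(D_l)=O(Ln^{-8}\lambda_{k+1}Z_0)\le n^{-6}\lambda_{k+1}Z_{l+1}.$$

This proves (R3) if the stage continues.

If the stage ends at $k+1$, then $X^*(k+1)\ge10L$. By (21) and Step 3,

$$x(R_l)\le\Gamma n^{-10}\lambda_{k+1}Z_l,\qquad x_v=r(k+1)\lambda_{k+1}Z_l\ge\lambda_{k+1}Z_l/(2n).$$

So $x(R_l)\le n^{-8}x_v$, and (R3) holds for $D_{l+1}=D_l\cup R_l$. All non-neighbors of $v$ lie in $D_{l+1}$, and hence $v$ is locked. This completes the induction step.

*Step 6: The stage ends.* Suppose that it does not. Then (R1), (R3), (R4) and $X^*<10L$ show that $\sum_tx^{(t)}(N\setminus S_l)<\infty$. Since $v$ is adjacent to all of $S_l$, it follows that $(Bx^{(t)})_v\to0$. As $x^TBx\ge c/n$, the coordinate $x_v$ then grows geometrically, which is impossible. $\square$

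### 4.6 Proof of Theorem 1

The events of Lemma 3 and Sect. 4.4 hold together with probability $1-O(L^{-1/2})\ge1-(\log n)^{-s}$. The starting point has a density and is independent of $G$. By Lemma 1, the iterates therefore converge almost surely to $x^C$ for a maximal clique $C$.

By Lemma 6, each of $v_1,\dots,v_\ell$ becomes locked. Lemma 2 gives $S_\ell\subset C$, which is (a). The set $C\setminus S_\ell$ is a clique in $U_\ell$, so Lemma 3 yields

$$\ell\le|C|\le\ell+4\log_{1/p}n_\ell .$$

Since $\ell=\log_{1/p}n-\log_{1/p}n_\ell$ and $\log n_\ell=O((\log\log n/\sigma)^2)$, the bound on $\ell$ and statement (b) follow. $\square$

## 5 Conclusion

For fixed $p$ and log-normal starting points satisfying (4), the replicator iteration on $G(n,p)$ reproduces the greedy algorithm up to a vanishing fraction of the clique. It therefore attains asymptotically half of the clique number. The result is asymptotic, and our constants give no numerical bounds for graphs of the size tested in [1].

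The proof uses that the largest starting weight exceeds the average by a large power of $\log n$. This fails for the exact barycenter and for a uniformly distributed starting point. In those cases we expect the edges to change the order in which the vertices are selected, and it remains open whether the ratio is still one half. The same question is open for the line maximization method of [1] and for cliques in random $d$-graphs with $d>2$.
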